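\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{times,cite,amsmath,amssymb,amsthm}

\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\be}{{\bf e}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\At}{\tilde{\bf A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{thm}{Theorem}
\newtheorem{propos}{Proposition}

\begin{document}
\title{An Elementary Proof of Uniqueness in Blind\\ Compressed Sensing Over a Union of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
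This paper gives a short proof of the theorem of Silva, Chen, Eldar, Sapiro and Carin on recovering a dictionary and one--block--sparse signals from compressive measurements. The difficulty of that theorem lies in a matrix completion guarantee: nuclear norm minimization recovers an $M_1\times M_2$ matrix of rank $k$ and joint coherence $\mu$, with $M_1\le M_2$, from $32\mu k(M_1+M_2)\beta\log(2M_2)$ random entries. The original proof quotes a result in which the logarithm is squared. We prove the guarantee from first principles, with one logarithm, the constant $32$ and a smaller failure probability. No dual certificate, sample splitting or matrix concentration inequality is used. Descent directions are normalized in the entrywise $\ell_1$ norm, after which one convexity inequality reduces the problem to two exponential moments of a sparse sign matrix. The convex program takes the assignment of signals to blocks as given, and its failure probability is counted per block. Examples show that the theorem is false if either convention is dropped.
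\end{abstract}

\section{Introduction}
Dictionary learning seeks a matrix $\bD\in\mathbb{R}^{n\times r}$ under which given signals $\bx_1,\dots,\bx_N$ have sparse representations $\bx_i=\bD\bs_i$. Conditions for uniqueness with fully observed signals are given in \cite{aeb}. In blind compressed sensing (blind CS) only projections of the signals are available, and a single sensing matrix does not determine an unconstrained dictionary \cite{ge}. Silva \emph{et al.} \cite{silva} let the sensing matrix vary, so that the data are
\begin{align}
\by_i=\bA_i\bD\bs_i,\qquad i=1,\dots,N, \label{eq:model}
\end{align}
and assume that each signal uses one block of $\bD$. Their main theorem states that the blocks and the coefficients can then be recovered by completing one low--rank matrix per block.

The proof in \cite{silva} delegates the completion step to Recht \cite[Thm.~1.1]{recht}. That result follows the dual certificate strategy of \cite{cr}. It builds the certificate from independent batches of samples by the golfing scheme of Gross \cite{gross}, and it needs four probabilistic estimates, two of which rest on the noncommutative Bernstein inequality. Moreover, its sample size contains $\log^2(2M_2)$, whereas \cite{silva} states $\log(2M_2)$. The printed theorem is therefore stronger than the result quoted to prove it.

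The second logarithm was removed only recently. Ding and Chen \cite{dc} replaced it by $\log(\mu k)$ through a leave--one--out analysis. Hariri \cite{hariri} eliminated it, with the constant $2^{38}$, by cumulant expansions of the trace moments of a polynomial certificate. Yan \emph{et al.} \cite{yan} did so for square matrices, using a certificate made of U--statistics and a noncommutative Rosenthal inequality. These three results are more general than ours in one respect: like \cite{chen}, they do not need the joint coherence parameter $\mu_1$ that appears in \cite{recht,silva}. None of them states the constant $32$.

We prove the theorem with its printed sample size and without constructing a certificate. If completion fails, then some descent direction of the nuclear norm vanishes on all observed entries. We scale that direction to have entrywise $\ell_1$ norm one, and bound the probability of this event by replacing the observations, one at a time, with random signs. What remains is a scalar moment generating function and a count of closed walks. Apart from basic linear algebra and probability, the only fact quoted is the value of the median of a binomial distribution.

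Several ingredients have antecedents. Proving recovery by showing that a random subspace misses a descent cone is standard for Gaussian measurements \cite{gordon,crpw}. For matrix completion, this cone is poorly conditioned in the Frobenius norm \cite{ks}. Working in $\ell_1$, passing to random signs and bounding a projection of the signs in $\ell_\infty$ is the method of Talagrand \cite{tal} for embedding subspaces of $L_1$, in the elementary form of Cohen and Peng \cite{cp}. Our replacement step is a variant of the proof of the contraction principle \cite[Thm.~4.12]{lt}. Contraction and the spectral norm of a sparse sign matrix are also used for noisy completion in \cite{nw}. To our knowledge, the new points are that the $\ell_1$ method applies to the whole descent cone, and that a single inequality can replace both symmetrization and contraction, with a constant small enough to reach $32$.

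Section \ref{sec:form} fixes the model and reduces it to matrix completion. Section \ref{sec:uniq} states and proves the theorem. Section \ref{sec:imp}, which is not needed for the proof, shows that two stronger readings of the statement in \cite{silva} are false. Section \ref{sec:conc} concludes.

\section{Problem formulation}
\label{sec:form}

\subsection{Preliminaries}
We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are \emph{entrywise}. The spark $\sigma(\cdot)$ of a matrix is the least size of a dependent set of columns, and is infinite if there is none. Logarithms are natural.

\smallskip
\noindent{\bf Definition 1 (One--block--sparse model).} The dictionary is $\bD=[\bD[1]\cdots\bD[L]]$, where $\bD[\ell]$ has $k_\ell\ge1$ orthonormal columns. The sets $\omega_1,\dots,\omega_L$ partition $\{1,\dots,N\}$. For $i\in\omega_\ell$, the only nonzero block of $\bs_i$ is $\bs_i[\ell]\in\mathbb{R}^{k_\ell}$, so that $\bx_i=\bD[\ell]\bs_i[\ell]$.

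\smallskip
\noindent{\bf Definition 2 (Equivalent solutions).} Two solutions are equivalent if they differ by a reordering of the blocks and by substitutions $\bD[\ell]\mapsto\bD[\ell]\bT_\ell$, $\bs_i[\ell]\mapsto\bT_\ell^{-1}\bs_i[\ell]$, with each $\bT_\ell$ invertible.

\subsection{Reduction to matrix completion}
\label{sec:red}
For $i\in\omega_\ell$, the rows of $\bA_i$ are taken from a known matrix $\At\in\mathbb{R}^{M\times n}$, which may depend on $\ell$. As in \cite[Secs.~II-B and III]{silva}, $\At$ has rank $n$. Let $\bX_{\omega_\ell}$ have columns $\bx_i$, $i\in\omega_\ell$, and put $\bY_{\omega_\ell}=\At\bX_{\omega_\ell}$. The measurements (\ref{eq:model}) reveal the entries of $\bY_{\omega_\ell}$ on a set of locations $\Omega_\ell$. The convex program for block $\ell$ is
\begin{align}
\textnormal{minimize}~\|\bZ\|_*\qquad\textnormal{s.t.}\quad \bZ=\bY_{\omega_\ell}~\textnormal{on}~\Omega_\ell. \label{eq:nuc}
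\end{align}
Note that it is posed in terms of the index set $\omega_\ell$.

Suppose that $\bX_{\omega_\ell}$ has rank $k_\ell$ and that $\bY_{\omega_\ell}$ is the unique minimizer of (\ref{eq:nuc}). The pseudoinverse then gives $\bX_{\omega_\ell}=\At^+\bY_{\omega_\ell}$, whose range is that of $\bD[\ell]$. Any orthonormal basis of this range has the form $\widehat\bD[\ell]=\bD[\ell]\bT_\ell$ with $\bT_\ell$ orthogonal, and
\begin{align}
\widehat\bs_i[\ell]:=\widehat\bD[\ell]^T\bx_i=\bT_\ell^{-1}\bs_i[\ell],\qquad i\in\omega_\ell.
\end{align}
Thus the block, its size and its coefficients are recovered in the sense of Definition 2.

\section{Uniqueness result}
\label{sec:uniq}
Let $M_{1\ell}=\min(M,|\omega_\ell|)$ and $M_{2\ell}=\max(M,|\omega_\ell|)$, and let $\bY_{\omega_\ell}=\bU{\bf\Sigma}\bV^T$ be a compact singular value decomposition (SVD). In \cite{silva}, $\mu_\ell=\max(\mu_1^2,\mu_0)$, where $\mu_1$ bounds the entries of $\bU\bV^T\sqrt{M_{1\ell}M_{2\ell}/k_\ell}$ in absolute value and $\mu_0$ bounds the coherence of the row and column spaces. We allow any $\mu_\ell$ such that
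\begin{align}
\|\bU\bV^T\|_\infty^2\le\frac{\mu_\ell k_\ell}{M_{1\ell}M_{2\ell}}, \label{eq:mu}
\end{align}
which includes that choice.

\begin{thm}[{\bf Recovery in blind CS with multiple sensing matrices}]
In the setting of Section \ref{sec:form}, let $\beta>1$ and assume the following for every $\ell$.
\begin{itemize}
\item[(i)] $\|\bs_i\|_0=k_\ell<\sigma(\At\bD)/2$ for $i\in\omega_\ell$.
\item[(ii)] $|\omega_\ell|>k_\ell$.
\item[(iii)] Any $k_\ell$ of the signals $\bx_i$, $i\in\omega_\ell$, are linearly independent.
\item[(iv)] $\Omega_\ell$ is uniformly distributed among the sets of a fixed size, and this size is at least $32\mu_\ell k_\ell(M_{1\ell}+M_{2\ell})\beta\log(2M_{2\ell})$.
\end{itemize}
Then, for each $\ell$, the matrix $\bY_{\omega_\ell}$ is the unique minimizer of (\ref{eq:nuc}), and $\bD[\ell]$ and its coefficients are recovered up to equivalence, except with probability at most
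\begin{align}
\delta_\ell=(2M_{2\ell})^{-7(\beta-1)/4}. \label{eq:delta}
\end{align}
In particular, all of $\bD,\bs_1,\dots,\bs_N$ are recovered up to equivalence with probability at least $1-\sum_\ell\delta_\ell$.
\end{thm}

Since $\beta-1\ge2(\sqrt\beta-1)$, we have $\delta_\ell\le M_{2\ell}^{2-2\sqrt\beta}$. Hence $\delta_\ell$ is smaller than the failure probability
\begin{align}
6\log(M_{2\ell})(M_{1\ell}+M_{2\ell})^{2-2\beta}+M_{2\ell}^{2-2\sqrt\beta} \label{eq:old}
\end{align}
stated in \cite[Thm.~1]{silva}, where the index $\ell$ is suppressed.

\begin{proof}[Proof of Theorem 1]
By (ii) and (iii), $\bX_{\omega_\ell}$ and $\bY_{\omega_\ell}$ have rank $k_\ell$. By Section \ref{sec:red} and a union bound, it suffices to show that completion of one block fails with probability at most $\delta_\ell$. Drop the subscripts and transpose if necessary, so that $\bY$ is $M_1\times M_2$. Put
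\[
m=|\Omega|,\qquad Q=M_1M_2,\qquad t=m/Q\le1,\qquad \alpha=\sqrt{\mu k/Q},\qquad \nu=\alpha^2(M_1+M_2).
\]
Then (\ref{eq:mu}) and (iv) read
\begin{align}
\|\bU\bV^T\|_\infty\le\alpha,\qquad t/\nu\ge32\beta\log(2M_2). \label{eq:hyp}
\end{align}
Define complementary orthogonal projectors on the space of matrices by $\Pi^\perp\bH=(\bI-\bU\bU^T)\bH(\bI-\bV\bV^T)$ and $\Pi\bH=\bH-\Pi^\perp\bH$.

\medskip
\noindent{\bf Descent directions:} If $\bY$ is not the unique minimizer, then some $\bH$ with $\bH\ne{\bf0}$ vanishes on $\Omega$ and satisfies $\|\bY+\bH\|_*\le\|\bY\|_*$. We apply the usual subgradient inequality \cite{cr}. Let $\bU_1{\bf\Sigma}_1\bV_1^T$ be a compact SVD of $\Pi^\perp\bH$, possibly empty. As $\bU^T\bU_1={\bf0}$ and $\bV^T\bV_1={\bf0}$, the matrix $\bW=\bU\bV^T+\bU_1\bV_1^T$ has spectral norm one. Therefore
\[
\|\bY\|_*\ge\langle\bW,\bY+\bH\rangle=\|\bY\|_*+\langle\bU\bV^T,\bH\rangle+\|\Pi^\perp\bH\|_*,
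\]
so $\|\Pi^\perp\bH\|_*\le\alpha\|\bH\|_1$. After scaling, $\bH$ belongs to the deterministic set
\[
\cC=\{\bH:\ \|\bH\|_1=1,\ \|\Pi^\perp\bH\|_*\le\alpha\}.
\]
Call a set of locations \emph{bad} if some member of $\cC$ vanishes on it. Completion can fail only if $\Omega$ is bad. For every matrix $\bR$ and every $\bH\in\cC$, we also have
\begin{align}
\langle\bR,\bH\rangle=\langle\Pi\bR,\bH\rangle+\langle\bR,\Pi^\perp\bH\rangle\le\|\Pi\bR\|_\infty+\alpha\|\bR\|. \label{eq:width}
\end{align}

\medskip
\noindent{\bf Comparison with random signs:} Let $p=t/(1+t)\le1/2$. Let $\bR$ have independent entries equal to $1,0,-1$ with probabilities $p,1-2p,p$. We claim that, for every $\lambda>0$,
\begin{align}
\Prob[\Omega\textnormal{ is bad}]\le2e^{-\lambda t}\,\E\sup_{\bH\in\cC}e^{\lambda\langle\bR,\bH\rangle}. \label{eq:comp}
\end{align}
Number the locations $1,\dots,Q$. Let $\Omega'$ contain each location with probability $p$, independently of the other locations and of $\bR$. For $0\le j\le Q$, define
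\[
F_j=\sup\Big\{\exp\Big(\lambda\sum_{a\le j}R_aH_a+\lambda t\sum_{a>j}|H_a|\Big):\ \bH\in\cC,\ H_a=0\textnormal{ for all }a\in\Omega'\textnormal{ with }a>j\Big\},
\]
where $\sup\emptyset=0$. Then $\E F_0=e^{\lambda t}\,\Prob[\Omega'\textnormal{ is bad}]$, and $F_Q$ is the supremum in (\ref{eq:comp}).

To compare $F_{j-1}$ with $F_j$, condition on $\bR$ and $\Omega'$ at all locations other than $j$. Let $g(x)$ be the value of $F_j$ when $R_j$ is replaced by the real number $x$. The function $g$ is convex, being either zero or a supremum of exponentials. Choose $\varepsilon\in\{-1,1\}$ with $g(\varepsilon t)=\max\{g(t),g(-t)\}$. If $j\notin\Omega'$, then $F_{j-1}=g(\varepsilon t)$. If $j\in\Omega'$, then $F_{j-1}$ involves only matrices with $H_j=0$, so $F_{j-1}\le g(x)$ for every $x$, and in particular for $x=-\varepsilon$. Convexity gives $g(\varepsilon t)\le tg(\varepsilon)+(1-t)g(0)$, and $(1-p)t=p$. The conditional expectations $\E_j$ therefore satisfy
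\begin{align}
\E_jF_{j-1}\le(1-p)g(\varepsilon t)+pg(-\varepsilon)\le pg(\varepsilon)+(1-2p)g(0)+pg(-\varepsilon)=\E_jF_j. \label{eq:key}
\end{align}
Hence $\E F_0\le\E F_Q$.

It remains to pass from $\Omega'$ to $\Omega$. Subsets of bad sets are bad, and $\Omega'$ is uniform given its size, so
\[
\Prob[\Omega'\textnormal{ is bad}]\ge\Prob[|\Omega'|\le m]\;\Prob[\Omega\textnormal{ is bad}].
\]
A binomial variable with integer mean $m$ is at most $m$ with probability at least $1/2$ \cite{kb}. Since $p\le m/Q$, the same holds for $|\Omega'|$. This proves (\ref{eq:comp}).

\medskip
\noindent{\bf The largest entry of $\Pi\bR$:} From now on $\lambda=1/(8\nu)$. We use the inequality
\begin{align}
2(\cosh x-1)\le\tfrac98x^2\qquad(|x|\le1), \label{eq:cosh}
\end{align}
which follows from the power series and $2(\cosh1-1)<9/8$.

Let $\be_u$ denote a standard basis vector. Row $u$ of $\bU\bV^T$ has norm $\|\bU^T\be_u\|_2$, so $\|\bU^T\be_u\|_2^2\le M_2\alpha^2$ by (\ref{eq:hyp}). Likewise $\|\bV^T\be_v\|_2^2\le M_1\alpha^2$. Viewing $\Pi$ as a $Q\times Q$ matrix, its diagonal entry at location $a=(u,v)$ is
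\[
\Pi_{aa}=1-(1-\|\bU^T\be_u\|_2^2)(1-\|\bV^T\be_v\|_2^2)\le\nu.
\]
Because $\Pi$ is an orthogonal projector, $\sum_b\Pi_{ab}^2=\Pi_{aa}\le\nu$ and $|\Pi_{ab}|\le\sqrt{\Pi_{aa}\Pi_{bb}}\le\nu$. Independence and (\ref{eq:cosh}) give
\[
\E e^{\pm2\lambda(\Pi\bR)_a}=\prod_b\big(1+2p(\cosh(2\lambda\Pi_{ab})-1)\big)\le\exp\big(\tfrac98p(2\lambda)^2\nu\big)=e^{9p/(128\nu)}.
\]
Summing over the locations and the two signs,
\begin{align}
\E e^{2\lambda\|\Pi\bR\|_\infty}\le2Q\,e^{9p/(128\nu)}. \label{eq:inf}
\end{align}

\medskip
\noindent{\bf The spectral norm of $\bR$:} We use the classical trace method. The largest eigenvalue of $\bB=\left[\begin{smallmatrix}{\bf0}&\bR\\ \bR^T&{\bf0}\end{smallmatrix}\right]$ is $\|\bR\|$. Expand $\E\operatorname{tr}\bB^q$ over the closed walks of length $q$ in the complete bipartite graph on the rows and columns. A walk with $h$ distinct edges contributes $(2p)^h$ if it uses each of them an even number of times, and zero otherwise.

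Grouping the steps of a contributing walk by edge partitions $\{1,\dots,q\}$ into $h$ nonempty classes of even size. Each such partition comes from at most $(M_1+M_2)M_2^h$ walks: once the starting vertex is chosen, the first step of each class has at most $M_2$ choices and every other step is forced. By the multinomial formula, the number of such partitions is the coefficient of $x^q/q!$ in $(\cosh x-1)^h/h!$. Summing over $q$ and $h$, we obtain for $x\ge0$
\[
\E e^{x\|\bR\|}\le\E\operatorname{tr}e^{x\bB}\le(M_1+M_2)\exp\big(2pM_2(\cosh x-1)\big).
\]
Take $x=2\lambda\alpha=1/(4\alpha(M_1+M_2))$. This is at most one, because $\alpha\sqrt Q\ge\|\bU\bV^T\|_F\ge1$. By (\ref{eq:cosh}) and $M_2\alpha^2\le\nu$,
\begin{align}
\E e^{2\lambda\alpha\|\bR\|}\le(M_1+M_2)\,e^{9p/(128\nu)}. \label{eq:op}
\end{align}

\medskip
\noindent{\bf The failure probability:} Insert (\ref{eq:width}) into (\ref{eq:comp}), and apply the Cauchy--Schwarz inequality with (\ref{eq:inf}) and (\ref{eq:op}). Using $p\le t$ and then (\ref{eq:hyp}),
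\[
\Prob[\Omega\textnormal{ is bad}]\le2\sqrt{2Q(M_1+M_2)}\,\exp\Big(\frac{9t}{128\nu}-\frac{t}{8\nu}\Big)\le4M_2^{3/2}(2M_2)^{-7\beta/4}.
\]
Finally, $M_2\ge2$ by (ii), so $4M_2^{3/2}\le(2M_2)^{7/4}$. This gives (\ref{eq:delta}).
\end{proof}

Condition (i) was not used. Its role is to make the representation of each signal in the recovered dictionary unique, since two one--block representations would give a dependence among at most $k_\ell+k_{\ell'}<\sigma(\bD)$ atoms.

In \cite{silva}, $\At$ consists of the rows that actually occur in the sensing matrices, so one may wish to condition on every row of $\bY_{\omega_\ell}$ being sampled. This can only help. Each row and each column supports a nonzero matrix annihilated by $\Pi^\perp$, so every set $\Omega$ discarded by the conditioning is bad.

\section{Impossibility result}
\label{sec:imp}
The wording of \cite{silva} admits two stronger readings. The first is that (\ref{eq:old}) bounds the failure probability of all blocks together, however many there are. The second is that the sets $\omega_\ell$ in (\ref{eq:nuc}) can themselves be found from the data. The discussion in \cite{silva} makes recovery conditional on the correct clustering, but also proposes to obtain it by the exhaustive rank tests of \cite{aeb}.

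Those tests succeed if the ranks of sets of \emph{complete} signals are available and if, in the spirit of the non--degeneracy condition of \cite{aeb}, every minimal dependent set of at most $1+\max_\ell k_\ell$ signals lies in one block. Indeed, by (ii) and (iii), two signals then share a block exactly when they belong to a common set of this kind. Compressive measurements do not reveal these ranks, however, and both stronger readings are false.

\begin{propos}[{\bf Limits of conditions (i)--(iv)}]
Fix $\beta>1$, let $n$ be large and put $m=\lceil64\beta n\log(2n)\rceil$. Among the instances satisfying (i)--(iv) with $\At=\bI_{n\times n}$, $k_\ell=\mu_\ell=1$, $|\omega_\ell|=n$ and independent sets $\Omega_\ell$ of size $m$, there exist the following.
\begin{itemize}
\item[(a)] An instance in which some signal is never measured, with probability tending to one as $n\to\infty$.
\item[(b)] Two instances with $L=2$ such that any estimator given only the pairs $(\bA_i,\by_i)$ fails on one of them with probability at least $n/(40m)$.
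\end{itemize}
\end{propos}

The bound in (b) has order $1/\log n$, whereas (\ref{eq:old}) decays like a power of $n$.

\begin{proof}[Proof of Proposition 1]
Take pairwise nonparallel atoms with entries $\pm n^{-1/2}$, and let each signal equal the atom of its block. Then $\sigma(\bD)\ge3$ and $\mu_0=\mu_1=1$, so (i)--(iv) hold. Any two signals from different blocks are independent, so the additional non--degeneracy condition above holds as well.

\smallskip
\noindent{\bf Many blocks:} Use $L=2^{n-1}$ atoms. The first signal of a given block is never measured with probability
\[
\prod_{j=0}^{n-1}\Big(1-\frac{m}{n^2-j}\Big)\ge\Big(1-\frac{m}{n^2-n}\Big)^n\ge n^{-C},
\]
where $C$ depends only on $\beta$. These $L$ events are independent and $Ln^{-C}\to\infty$, which proves (a).

\smallskip
\noindent{\bf Unknown index sets:} Use two atoms that differ only in the last coordinate. In the first instance, $\omega_1=\{1,\dots,n\}$ and $\omega_2=\{n+1,\dots,2n\}$. In the second, the indices $1$ and $n+1$ exchange blocks. The instances are not equivalent, since $\bx_1$ differs.

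Let $\mathcal E$ be the event that signals $1$ and $n+1$ receive equally many measurements, and that neither has its last coordinate measured. On $\mathcal E$ the exchange preserves the number of measurements in each block. Every sampling pattern in $\mathcal E$ thus has the same probability, and yields the same data, in both instances. The two error probabilities of any estimator therefore sum to at least $\Prob[\mathcal E]$.

Let $q_j$ be the probability that a given signal receives exactly $j$ measurements, none at the last coordinate. The number of measurements has mean $m/n$, and the last coordinate is measured with probability $m/n^2\le1/4$. Markov's inequality gives $\sum_{j<4m/n}q_j\ge1/2$. This sum has at most $5m/n$ terms, so $\Prob[\mathcal E]=\sum_jq_j^2\ge n/(20m)$ by Cauchy--Schwarz. This proves (b).
\end{proof}

Clustering incomplete signals thus needs further hypotheses. See \cite{pn} for results with generic subspaces and signals.

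\section{Conclusion}
\label{sec:conc}
The recovery theorem of \cite{silva} holds with its printed sample size, including the single logarithm and the constant $32$. Once descent directions are normalized in the entrywise $\ell_1$ norm, the proof reduces to the splitting (\ref{eq:width}), the convexity inequality (\ref{eq:key}) and two elementary moment bounds. We do not know whether an equally short argument, perhaps with a weighted $\ell_1$ norm, can dispense with $\mu_1$ and so yield the results of \cite{hariri,yan}.

\end{document}
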